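# TWO STEP SIZES MAKE BI-LEVEL REWARD SHAPING GLOBALLY OPTIMAL: SHARP THRESHOLDS AND RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level reward shaping trains a reward so that the resulting constrained soft policy earns a high ground truth return. The UTILITY paper claims that hypergradient ascent solves this problem globally when the spaces are finite and the shaping reward is linear. We show that the claim is false as stated, and prove a much stronger one after a single change: the weight on the ground truth reward gets its own step size. The rest of the shaping reward may be nonlinear, there may be any number of constraints, and the hypergradients may be noisy. In finite spaces, any vanishing ratio of the two step sizes gives an optimality gap $O(1/t_n)$, where $t_n$ is the sum of the larger steps. We also prove global optimality in general state-action spaces. For step sizes $n^{-\eta_1}$ and $n^{-\eta_2}$ with $\eta_1\in[0,1)$, optimality holds on every finite instance if and only if $\eta_2>\eta_1$, and on every general instance if and only if $\eta_2>(1+\eta_1)/2$.

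## 1 Introduction

Learning a shaping reward in reinforcement learning (RL) meets two obstacles to global optimality: (1) The upper-level objective is not concave. (2) Its supremum is approached only as the reward grows without bound, and in that regime the hypergradient also vanishes near bad policies.

The UTILITY paper (Anonymous) studies this problem with a constrained, entropy-regularized lower level. Its Theorem 3 gives stationarity. Its main result, Theorem 4, asserts asymptotic global optimality for finite spaces and linear shaping rewards, with no rate. The proof concludes that the gradient in the $Q$-values vanishes because its product with a Jacobian with nonzero rows vanishes. This does not follow, and the theorem fails. We determine what must be changed and how far the conclusion then extends.

**Contribution statement.** We consider shaping rewards $r_\theta=wr+f_\phi$, where $r$ is the ground truth reward. If $\phi$ is frozen, increasing $w$ merely removes the regularization. The question is how fast $\phi$ can be trained alongside $w$. We make three contributions.

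First, we prove global optimality in general state-action spaces, for nonlinear $f_\phi$ and several equality or inequality constraints, from every initialization (Theorem 1).

Second, in finite spaces we prove the rate $O(1/t_n)$ under a much weaker condition on polynomial step sizes (Theorem 2). The rate is exact for bounded steps, and it also holds for arbitrarily large steps. We do not assume an exploratory initial distribution, a unique optimal policy, or any condition on the geometry of the features. The main tool is a new inequality for the causal entropy, which bounds the whole hypergradient by a constant times its $w$-coordinate (Lemma 3).

Third, we show that both step-size conditions are necessary for polynomial schedules (Theorem 3).

**Illustrative example.** Take one state, four actions, the reward $r=(5,4,0,-24)$, and the high-level explanation $\hat r=(-1,28,0,0)$. Action 4 is the most misleading action and carries the cost. Run UTILITY on $r_\theta=wr+\phi(r-\hat r)$ from $\theta_0=0$. For every sequence of step sizes, the best action never becomes more likely than the third best. If the step size of $\phi$ is multiplied by any factor tending to zero, and the steps of $w$ have infinite sum, the policy converges to the best feasible one.

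## 2 Related works

**Bi-level RL.** Shen et al. (2024), Yang et al. (2024), Thoma et al. (2024), and Zeng et al. (2026) analyze penalty and hypergradient methods. Saxena & Aggarwal (2026) allow a constrained lower level. These works treat more general upper-level objectives, and their guarantees concern stationarity. We are not aware of an earlier proof that hypergradient ascent reaches the global optimum with nonlinear shaping rewards or in continuous spaces without assuming gradient dominance.

**Policy gradient with function approximation.** With one state, no constraint, and a linear reward, hypergradient ascent is softmax policy gradient with linear features. Building on Mei et al. (2023), Lin et al. (2025) show that this method can fail even when the reward is realizable. They prove global convergence for bandits under sign conditions on inner products of feature differences. Our finite counterexample adapts their failure mechanism. Theorem 2 needs no such sign conditions and covers constrained Markov decision processes (MDPs). In exchange, it uses the direction that represents $r$, whereas they only need features that preserve the order of the rewards. Chen et al. (2026) treat a fixed entropy-regularized objective under structural assumptions on the features.

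**Regularized MDPs and linear programming.** Ying et al. (2022) and Gladin et al. (2023) give solvers for our lower level. Müller & Cayci (2024) quantify the regularization error, which corresponds to the unconstrained case $f_\phi=0$. Separated step sizes are classical (Borkar, 1997). The analogue of Lemma 3 for a diagonal metric is due to Tseng & Luo (1992), in their study of affine scaling. The causal entropy has a non-diagonal Hessian whose extra terms are unbounded at rarely visited states, and controlling these terms is the new step. The Cauchy–Binet and maximum-weight-basis arguments that we use are standard in the interior-point literature.

## 3 Problem formulation

This section states the problem and the assumptions. Consider an MDP $(\mathcal S,\mathcal A,\gamma,P_0,P,r)$ on Borel spaces, with $\gamma\in(0,1)$ and $\Gamma\triangleq1/(1-\gamma)$. The reward $r$ and the costs $c=(c_1,\dots,c_m)$, $m\ge0$, are bounded and measurable.

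The action space carries a probability measure $\nu$, which is uniform when $\mathcal A$ is finite. A policy is a stationary density $\pi(a|s)$ with respect to $\nu$. It is *regular* if this density is bounded. Define
$$J_h(\pi)\triangleq E^\pi\Big[\sum_{t\ge0}\gamma^th(s_t,a_t)\Big],\qquad H(\pi)\triangleq-E^\pi\Big[\sum_{t\ge0}\gamma^t\log\pi(a_t|s_t)\Big]\le0 .$$

A policy is *feasible* if $b-J_c(\pi)\in\mathcal K$, where $\mathcal K=\mathbb R^m_+$ or $\mathcal K=\{0\}$. The first choice is the inequality in UTILITY's formulation. The second is what its algorithm enforces, since the multiplier there is never projected. We cover both. The problem is
$$\max_\theta J_r(\pi_{r_\theta}),\quad\text{where }\ \pi_u\in\arg\max_{\pi\text{ feasible}}\{J_u(\pi)+H(\pi)\}.\tag{1}$$
Lower-level solutions are feasible, so the benchmark is
$$J^*\triangleq\sup\{J_r(\pi):\pi\text{ feasible},\ H(\pi)>-\infty\}.$$
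In finite spaces, $J^*$ is the optimal value of the constrained MDP.

The shaping reward is $r_\theta=wr+f_\phi$ with $\theta=(w,\phi)\in\mathbb R\times\mathbb R^d$. This includes all linear functions of UTILITY's two inputs $r$ and $r-\hat r$. After a change of basis, it includes every linear class whose span contains $r$.

**Assumption 1.** *(i) The vector $b$ is an interior point of $\operatorname{conv}\{J_c(\pi):\pi\text{ regular}\}+\mathcal K$. (ii) On regular policies, $J_r$ is not an affine function of $J_c$. (iii) Each $f_\phi$ is bounded and measurable, and $f_\phi(s,a)$ is continuously differentiable in $\phi$ with $\|\nabla_\phi f_\phi(s,a)\|\le C_2$.*

Part (i) is a Slater condition. If (ii) fails with equality constraints, all feasible regular policies have the same return. With inequalities, (ii) excludes plateaus on which the hypergradient is identically zero. Part (iii) allows $\|f_\phi\|_\infty$ to grow with $\phi$ and requires no second derivative.

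## 4 Theoretical framework

This section has three parts. We first pass to the dual of the lower level, then state the algorithm, and finally analyze it. All proofs are in Appendix B. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### 4.1 Problem transformation

Let $G(\lambda;u)\triangleq\max_\pi\{J_u(\pi)+H(\pi)+\lambda^\top(b-J_c(\pi))\}$. The multiplier ranges over $\mathbb R^m_+$ for inequalities and over $\mathbb R^m$ for equalities.

**Lemma 1** (the lower level). *Under Assumption 1(i), for every bounded $u$, the function $G(\cdot\,;u)$ has a minimizer $\lambda$. The soft policy $\pi_u$ of the reward $u-\lambda^\top c$ solves the lower level of (1), and $|\log\pi_u|\le C(1+\|u\|_\infty)$. Moreover, for $x>0$, bounded $h$, and feasible $\pi$,*
$$J_r(\pi)-J_r(\pi_{xr+h})\le\frac{2\Gamma\|h\|_\infty+|H(\pi)|}{x}.\tag{2}$$

By (2), it suffices to make the multiple of $r$ outgrow the rest of the shaping reward.

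### 4.2 The proposed algorithm

Write $A_h^\pi\triangleq Q_h^\pi-V_h^\pi$ for the unregularized advantage of a reward $h$, and define
$$\langle h,h'\rangle_\pi\triangleq E^\pi\Big[\sum_{t\ge0}\gamma^tA_h^\pi(s_t,a_t)A_{h'}^\pi(s_t,a_t)\Big].$$
For $I\subseteq\{1,\dots,m\}$, let $\tilde r=r-\sum_{j\in I}z_jc_j$, where $z$ minimizes $\langle\tilde r,\tilde r\rangle_\pi$. Call $I$ *admissible* at $u$ if it contains every $j$ with $\lambda_j\ne0$ and contains only constraints that $\pi_u$ meets with equality. With $\pi=\pi_{r_\theta}$ and $I$ admissible, the hypergradient has the two blocks
$$v\triangleq\langle r,\tilde r\rangle_\pi=\langle\tilde r,\tilde r\rangle_\pi,\qquad g\triangleq\langle\nabla_\phi f_\phi,\tilde r\rangle_\pi.\tag{3}$$
For one equality constraint, this is the formula in Lemma 2 of the UTILITY paper. We take (3) as the definition of the update direction, so no differentiability of (1) is assumed.

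**Algorithm 1** Hypergradient ascent with two step sizes

Given any $\theta_0$, repeat for $n=0,1,\dots$:

1. Solve the lower level at $r_{\theta_n}$ and choose an admissible set.
2. Estimate $(v_n,g_n)$ in (3), with errors $(\xi_n,\zeta_n)$.
3. Set $w_{n+1}=w_n+\beta_n(v_n+\xi_n)$ and $\phi_{n+1}=\phi_n+\sigma_n(g_n+\zeta_n)$.

We write $\pi_n\triangleq\pi_{r_{\theta_n}}$ and $t_n\triangleq\sum_{k<n}\beta_k$. UTILITY's Theorem 4 first sends the number of lower-level iterations to infinity, so it concerns the case of zero errors and $\sigma_n=\beta_n$.

**Assumption 2.** *We have $\beta_n>0$, $\sigma_n\ge0$, and $t_n\to\infty$. The partial sums of $\sum\beta_n\xi_n$ and $\sum\sigma_n\zeta_n$ are bounded.*

The error condition allows biases that are summable against the steps. By martingale convergence, it also holds almost surely for conditionally centered noise of bounded variance when the steps are deterministic and square summable.

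### 4.3 Theoretical analysis

We treat general spaces first, then finite spaces, and then necessity. The constants in the theorems may depend on the instance, the initialization, the step sizes, and the bound in Assumption 2.

**Lemma 2** (size of the two blocks). *Under Assumption 1, $v\ge e^{-C(1+\|u\|_\infty)}$ at the policy $\pi_u$, for every bounded $u$. Also $\|g\|\le2\Gamma^{3/2}C_2\sqrt v$.*

**Theorem 1** (optimality in general spaces). *Suppose Assumptions 1 and 2 hold and $E_n\triangleq\sum_{k<n}\sigma_k^2/\beta_k=o(\log t_n)$. Then $J_r(\pi_n)\to J^*$. More precisely, for all large $n$ and every feasible $\pi$,*
$$J_r(\pi)-J_r(\pi_n)\le C\left(\sqrt{\frac{E_n}{\log t_n}}+\frac{1+|H(\pi)|}{\log t_n}\right).$$

For example, keep the schedule $\sigma_n=(n+1)^{-\eta}$, $\eta\in(1/2,1)$, of UTILITY's Theorem 3 and hold $\beta_n$ constant. Theorem 1 then gives global optimality in place of stationarity.

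In finite spaces, the square root in Lemma 2 can be removed.

**Lemma 3** (linear domination). *Suppose $\mathcal S$ and $\mathcal A$ are finite. There is $\chi\in(0,\infty)$, depending only on the MDP and the costs, such that for every positive policy $\pi$, every $I$, and every $h$,*
$$|\langle h,\tilde r\rangle_\pi|\le\chi\,\|h\|_\infty\,\langle\tilde r,\tilde r\rangle_\pi .$$
*In particular, $\|g\|\le C_2\chi v$.*

The constant is uniform as $\pi$ approaches the boundary, where some states may become arbitrarily rare and the dual Hessian may degenerate.

**Theorem 2** (optimality in finite spaces). *Suppose Assumptions 1 and 2 hold, the spaces are finite, and*
$$(C_2\chi)^2\limsup_{n\to\infty}\frac{\sigma_n}{\beta_n}<1.\tag{4}$$
*Then $J^*-J_r(\pi_n)=O(1/t_n)$. If $\beta_n$ is bounded, then $J^*-J_r(\pi_n)=\Theta(1/t_n)$.*

Condition (4) holds on every instance when $\sigma_n/\beta_n\to0$, however slowly. There is no upper bound on the steps. Constant $\beta_n$ gives the rate $\Theta(1/n)$, and geometrically increasing $\beta_n$ gives a geometric rate.

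A single step size is also enough if the weight is parameterized differently.

**Corollary 1** (one step size). *Suppose Assumption 1 holds, the spaces are finite, and $r_\theta=e^{\theta_1}r+f_\phi$. Exact hypergradient ascent on $(\theta_1,\phi)$, with any common steps $\sigma_n>0$ of infinite sum, satisfies $J^*-J_r(\pi_n)=o(1/\sum_{k<n}\sigma_k)$.*

**Theorem 3** (necessity). *In each case below, there is an instance satisfying Assumption 1 on which Algorithm 1, without errors, keeps $J^*-J_r(\pi_n)$ bounded away from zero.*

*(i) Suppose $\sigma_n\ge\epsilon\beta_n$ for all $n$, where $\epsilon\in(0,1]$. The instance has one state, four actions, one equality constraint, $f_\phi=\phi(r-\hat r)$, and $\theta_0=0$.*

*(ii) Suppose $\beta_n=\beta_0(n+1)^{-\eta_1}$ and $\sigma_n=\sigma_0(n+1)^{-\eta_2}$, with $\sigma_0>0$, $\eta_1\in[0,1)$, and $\eta_2\le(1+\eta_1)/2$. The instance has one state, $\mathcal A=[-1,1]$, no constraint, and a suitable $\theta_0$. If $\eta_2<(1+\eta_1)/2$, one can take $f_\phi=\phi(r-\hat r)$.*

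Part (i) with $\epsilon=1$ refutes UTILITY's Theorem 4, even when its benchmark is lowered from the unconstrained maximum to $J^*$. For polynomial schedules with $\eta_1\in[0,1)$, Theorems 1–3 give a complete answer.

| Spaces | Optimal for every instance and initialization if and only if | Gap |
|---|---|---|
| Finite | $\eta_2>\eta_1$ | $\Theta(n^{-(1-\eta_1)})$ |
| General | $\eta_2>(1+\eta_1)/2$ | $O(1/\sqrt{\log n})$ to each feasible policy of finite entropy |

## 5 Conclusion

Hypergradient ascent for constrained reward shaping becomes globally optimal once the weight on the ground truth reward is trained fast enough relative to the other parameters. We found the exact threshold for polynomial schedules, and it differs between finite and general spaces. The constants are instance dependent, the general-space rate is only logarithmic in $t_n$, and we count outer iterations only. An end-to-end sample complexity remains open.

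## A Notions and notations

**Soft policies.** For bounded $u$, the equations $Q=u+\gamma PV$ and $V=\log\int e^Qd\nu$ have a unique bounded solution, because the associated operator is a $\gamma$-contraction. The *soft policy* $e^{Q-V}$ maximizes $J_u+H$ (Haarnoja et al., 2017). Its logarithm is zero at $u=0$ and is $2\Gamma$-Lipschitz in $u$ in the supremum norm.

**Performance difference.** For bounded $h$ (Kakade & Langford, 2002),
$$J_h(\pi')-J_h(\pi)=E^{\pi'}\Big[\sum_t\gamma^tA_h^\pi(s_t,a_t)\Big].\tag{5}$$
Since $|A_h^\pi|\le2\Gamma\|h\|_\infty$, we have $\langle h,h\rangle_\pi\le4\Gamma^3\|h\|_\infty^2$.

**Finite spaces.** Here $\pi(a|s)$ denotes a probability. We delete states that no policy can reach. The discounted visitation frequencies $\psi(s,a)$ of policies are exactly the nonnegative solutions of
$$\psi(s)\triangleq\sum_a\psi(s,a)=P_0(s)+\gamma\sum_{s',a'}P(s|s',a')\psi(s',a')\tag{6}$$
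(Altman, 1999), and $J_h=h^\top\psi$. Positive policies have $\psi>0$. Let $Z_I$ be the space of vectors $\delta$ that solve the homogeneous version of (6) and satisfy $c_j^\top\delta=0$ for $j\in I$. We write $\delta(s)=\sum_a\delta(s,a)$.

Up to an additive constant, $H=-\sum\psi(s,a)\log\frac{\psi(s,a)}{\psi(s)}$. At $\psi>0$, its Hessian is $-M$, where
$$M=D^{-1}-U,\qquad D=\operatorname{diag}(\psi),\qquad(U\delta)(s,a)=\frac{\delta(s)}{\psi(s)}.$$
Note that $U\succeq0$ and
$$\delta^\top M\delta=\sum_{s,a}\frac{(\delta(s,a)-\pi(a|s)\delta(s))^2}{\psi(s,a)}.$$
If this vanishes for $\delta\in Z_\emptyset$, the state vector $\delta(\cdot)$ is a fixed point of $\gamma P_\pi^\top$, so $\delta=0$. Hence $M$ is positive definite on $Z_\emptyset$.

Define $K_Ih$ as the unique $\delta\in Z_I$ with $M\delta-h\perp Z_I$. The matrix $K_I$ is symmetric and positive semidefinite, with kernel $Z_I^\perp$, and
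$$h^\top K_Ih=\max_{\delta\in Z_I}(2h^\top\delta-\delta^\top M\delta),\qquad(h^\top\delta)^2\le(h^\top K_Ih)(\delta^\top M\delta)\ \text{ for }\delta\in Z_I.\tag{7}$$

## B Proof

### B.1 Proof of Lemma 1

By Assumption 1(i), there are $\kappa>0$ and finitely many regular policies such that the convex hull of their cost vectors, plus $\mathcal K$, contains the closed ball of radius $\kappa$ around $b$. Apply this to the point $b-\kappa\lambda/\|\lambda\|$. One of these policies then has $\lambda^\top(b-J_c)\ge\kappa\|\lambda\|$. Therefore
$$G(\lambda;u)\ge\kappa\|\lambda\|-\Gamma\|u\|_\infty-C,\qquad G(0;u)\le\Gamma\|u\|_\infty.$$
So a minimizer exists, and every minimizer satisfies $\|\lambda\|\le C(1+\|u\|_\infty)$. This gives the bound on $\log\pi_u$.

The vector $b-J_c$, evaluated at the soft policy of $u-\lambda^\top c$, is a subgradient of the convex function $G(\cdot\,;u)$. It is continuous in $\lambda$, so it is the gradient. At a minimizer, $\pi_u$ is thus feasible and $\lambda^\top(b-J_c(\pi_u))=0$. For every feasible $\pi$,
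$$J_u(\pi)+H(\pi)\le G(\lambda;u)=J_u(\pi_u)+H(\pi_u).\tag{8}$$
Taking $u=xr+h$ and using $H(\pi_u)\le0$ gives (2). ∎

### B.2 Proof of Lemma 2

For a unit vector $e$, Cauchy–Schwarz gives $|\langle e^\top\nabla_\phi f_\phi,\tilde r\rangle_\pi|\le2\Gamma^{3/2}C_2\sqrt v$. This is the bound on $g$.

Let $\pi=\pi_u$. Let $\mathcal N$ be the subspace of $\operatorname{span}(r,c_1,\dots,c_m)$ consisting of those $h$ for which $J_h$ is constant on regular policies. Fix a complement $\mathcal W$.

For $h\in\mathcal N$, apply (5) to $\pi'=\pi(1+\epsilon A_h^\pi)$, with $\epsilon>0$ so small that $\pi'\ge\pi/2$. This yields
$$E^{\pi'}\Big[\sum_t\gamma^t\int\pi(a|s_t)A_h^\pi(s_t,a)^2\,d\nu(a)\Big]=0.$$
The law of $s_t$ under $\pi$ is at most $2^t$ times its law under $\pi'$. Hence $\langle h,h\rangle_\pi=0$.

The functionals $h\mapsto J_h(\pi')-J_h(\pi'')$, for regular $\pi',\pi''$, separate the points of the finite-dimensional space $\mathcal W$. So there are $\kappa>0$ and finitely many regular policies such that, for each $h\in\mathcal W$, two of their returns differ by at least $4\kappa\|h\|_\infty$. One of them, say $\pi'$, satisfies $|J_h(\pi')-J_h(\pi)|\ge2\kappa\|h\|_\infty$.

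Fix $T$ with $2\Gamma^2\gamma^T\le\kappa$. By Lemma 1, $\pi'/\pi\le R\triangleq e^{C(1+\|u\|_\infty)}$. Truncate (5) at time $T$, apply Cauchy–Schwarz, and change measure:
$$\kappa\|h\|_\infty\le\sum_{t<T}\gamma^tE^{\pi'}|A_h^\pi(s_t,a_t)|\le\sqrt{\Gamma R^T\langle h,h\rangle_\pi}.$$
Let $h$ be the $\mathcal W$-component of $\tilde r$, so that $v=\langle h,h\rangle_\pi$. Assumption 1(ii) says that $r\notin\operatorname{span}(c)+\mathcal N$. Thus $\|h\|_\infty$ is bounded below uniformly in $z$ and $I$, and the bound on $v$ follows. ∎

### B.3 Proof of Theorem 1

Let $x_n\triangleq\sum_{k<n}\beta_kv_k$. By Assumptions 1(iii) and 2,
$$r_{\theta_n}=x_nr+h_n,\qquad\|h_n\|_\infty\le C+C_2\sum_{k<n}\sigma_k\|g_k\|.\tag{9}$$
Lemma 2 and Cauchy–Schwarz give
$$\|h_n\|_\infty\le C+C\sum_{k<n}\frac{\sigma_k}{\sqrt{\beta_k}}\sqrt{\beta_kv_k}\le C\big(1+\sqrt{E_nx_n}\big).$$
Both $x_n$ and $E_n$ are nondecreasing, so $\|r_{\theta_k}\|_\infty\le C(1+x_n+E_n)$ for all $k\le n$. Lemma 2 then gives $x_n\ge t_ne^{-C(1+x_n+E_n)}$. Taking logarithms,
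$$\log t_n\le C(1+x_n+E_n).$$
Since $E_n=o(\log t_n)$, we get $x_n\ge\kappa\log t_n$ for large $n$. Substituting into (2) proves the stated bound. Every $\pi_n$ is feasible and has finite entropy, so $J_r(\pi_n)\to J^*$. ∎

### B.4 Proof of Lemma 3

We first express (3) through the matrices $K_I$.

**Lemma 4.** *The vector $K_\emptyset h$ is the derivative at $\epsilon=0$ of the visitation frequency of $\pi_\epsilon=\pi(1+\epsilon A_h^\pi)$. Moreover, $h^\top K_Ir=\langle h,\tilde r\rangle_\pi$.*

*Proof.* The derivative $\delta$ lies in $Z_\emptyset$ and satisfies $\delta(s,a)=\pi(a|s)\delta(s)+\psi(s,a)A_h^\pi(s,a)$. Hence $M\delta=A_h^\pi$. The difference $A_h^\pi-h=\gamma PV_h^\pi-V_h^\pi$ is orthogonal to $Z_\emptyset$, so $\delta=K_\emptyset h$. Differentiating (5) gives $h'^\top K_\emptyset h=\langle h',h\rangle_\pi$.

The normal equations for $z$ now say that $K_\emptyset\tilde r\in Z_I$. Also $MK_\emptyset\tilde r-r\perp Z_I$. Thus $K_Ir=K_\emptyset\tilde r$. ∎

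We prove two statements together by induction on $|I|$. Their constants do not depend on $\pi$.

- **(a)** There is $\Lambda_I$ such that $\|K_Ih\|_1\le\Lambda_I\sum_i\psi_i|h_i|$ for all $h$.
- **(b)** For each vector $y$, there is $\chi_I(y)$ such that $\|K_Iy\|_1\le\chi_I(y)\,y^\top K_Iy$.

Here $i$ ranges over state-action pairs. By Lemma 4, statement (b) with $y=r$ proves Lemma 3.

*Step 1: (a) holds for $I=\emptyset$.* Row $s$ of $\mathrm{Id}-\gamma P_\pi$ equals $\sum_a\pi(a|s)(e_s-\gamma P(\cdot|s,a))$. By Cramer's rule and multilinearity of the determinant,
$$\psi^\pi=\frac{\sum_\tau p_\tau\psi^\tau}{\sum_\tau p_\tau},\qquad p_\tau=\det(\mathrm{Id}-\gamma P_\tau)\prod_s\pi(\tau(s)|s)>0,$$
where $\tau$ ranges over deterministic policies. Along $\pi_\epsilon$, the logarithmic derivative of each $p_\tau$ at zero is at most $2|\mathcal S|\Gamma\|h\|_\infty$ in absolute value. All terms are nonnegative, so Lemma 4 gives
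$$|(K_\emptyset h)_i|\le4|\mathcal S|\Gamma\,\psi_i\|h\|_\infty.$$
Thus row $i$ of $K_\emptyset$ has $\ell_1$-norm at most $4|\mathcal S|\Gamma\psi_i$. By symmetry, so does column $i$. This is (a).

*Step 2: (a) implies (b) for the same $I$.* Write $Z_I=\ker N$, where $N$ has $k$ independent rows. Set
$$K^0=D-DN^\top(NDN^\top)^{-1}ND.$$
This is the analogue of $K_I$ with $D^{-1}$ in place of $M$. Let $N_h$ be $N$ with the row $h^\top$ appended. The Schur complement and Cauchy–Binet formulas give
$$h^\top K^0h=\frac{\det(N_hDN_h^\top)}{\det(NDN^\top)}=\sum_{|T|=k+1}\omega_T\,(q_T^\top h)^2,\qquad\omega_T=\frac{\prod_{i\in T}\psi_i}{\det(NDN^\top)}.$$
Here $q_T^\top h$ is the minor of $N_h$ on the columns $T$, so $q_T$ does not depend on $\pi$. It follows that $K^0=\sum_T\omega_Tq_Tq_T^\top$.

Let $\chi^0$ be the largest value of $\|q_T\|_1/|q_T^\top y|$ over the sets $T$ with $q_T^\top y\ne0$, and let it be zero if there is no such set. For $\delta=K^0y$,
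$$\|\delta\|_1\le\chi^0\,y^\top K^0y\le\chi^0\,y^\top K_Iy.$$
The second inequality follows from (7) and $M\preceq D^{-1}$.

Next, $M\delta-(y-U\delta)=D^{-1}\delta-y\perp Z_I$. Hence $\delta=K_I(y-U\delta)$, that is,
$$K_Iy=\delta+K_IU\delta.$$
The entries of $U\delta$ can be large, but $\sum_i\psi_i|(U\delta)_i|=\sum_s|\delta(s)|\le\|\delta\|_1$. By (a), $\|K_Iy\|_1\le(1+\Lambda_I)\|\delta\|_1$. This is (b), with $\chi_I(y)=(1+\Lambda_I)\chi^0$.

*Step 3: (a) and (b) for $I$ imply (a) for $I\cup\{j\}$.* If $c_j\perp Z_I$, the matrix does not change. Otherwise, the definition of $K$ gives
$$K_{I\cup\{j\}}h=K_Ih-\frac{K_Ic_j}{c_j^\top K_Ic_j}\;c_j^\top K_Ih.$$
Apply (b) with $y=c_j$. We obtain $\|K_{I\cup\{j\}}h\|_1\le(1+\chi_I(c_j)\|c_j\|_\infty)\|K_Ih\|_1$, which completes the induction. ∎

### B.5 Proof of Theorem 2

Let $\psi_u$ be the visitation frequency of $\pi_u$, and let $\Delta(u)\triangleq J^*-r^\top\psi_u$. We need a chain rule and a comparison of $\Delta$ with $v=r^\top K_Ir$.

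**Lemma 5.** *The map $u\mapsto\psi_u$ is Lipschitz. Along a piecewise continuously differentiable path $u(x)$, we have $\psi'=K_Iu'$ for almost every $x$, where $I$ is the set of active constraints.*

*Proof.* By (7) and Lemma 4, $\delta^\top M\delta\ge\|\delta\|_1^2/(4\Gamma^3)$ on $Z_\emptyset$. So $H$ is strongly concave on the feasible polytope, and the maximizer is Lipschitz in $u$.

Since $\psi_u>0$, optimality gives $u+\nabla H(\psi_u)\perp Z_I$. There are finitely many active sets, and a subset of the line has at most countably many isolated points. Hence almost every $x$ is a point of differentiability and a limit of other points with the same active set. Differentiating along those points gives $\psi'\in Z_I$ and $u'-M\psi'\perp Z_I$. ∎

**Lemma 6.** *Let $\rho\in(0,1)$. There are $x_\rho$ and $C$ such that*
$$\Delta(u)/C\le r^\top K_Ir\le C\Delta(u)$$
*for every $u\in\Omega\triangleq\{xr+h:x\ge x_\rho,\ \chi\|h\|_\infty\le(1-\rho)x\}$ and every $I$ admissible at $u$.*

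*Proof.* The segment from $\rho xr$ to $u=xr+h$ has direction $(1-\rho)xr+h$. By Lemmas 3–5, the return does not decrease along it. Inequality (2) therefore gives
$$0\le\Delta(u)\le\frac{\Gamma\log|\mathcal A|}{\rho x}.\tag{10}$$

Let $\mathcal P_I$ be the polytope of nonnegative solutions of (6) with $c_j^\top\psi=b_j$ for $j\in I$. Let $J_I^*$ be the maximum of $r^\top\psi$ on it. Since $\lambda$ is supported on $I$, the argument for (8) shows that $\psi_u$ also solves the lower level over $\mathcal P_I$.

This polytope contains a positive point, so it satisfies Assumption 1(i) once redundant equations are removed. Thus (10) also holds with $J_I^*$ in place of $J^*$. There are finitely many sets $I$, so $J_I^*=J^*$ when $x_\rho$ is large.

*Upper bound.* By linear programming duality, there is a fixed vector $y\ge0$ such that $r+y\perp Z_I$ and $J_I^*-r^\top\psi=y^\top\psi$ on $\mathcal P_I$. Statement (a) of B.4 gives
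$$r^\top K_Ir=y^\top K_Iy\le\|y\|_\infty\Lambda_I\,y^\top\psi_u\le C\Delta(u).$$

*Lower bound.* Write $\psi=\psi_u$ and $Z_I=\ker N$ as before. Choose a column basis of $N$ that maximizes the sum of the weights $\psi_i$. For each nonbasic $j$, let $\delta^j\in Z_I$ have entry one at $j$ and zero at the other nonbasic indices. If $\delta_i^j\ne0$ for a basic $i$, then exchanging $i$ and $j$ gives another basis, so $\psi_i\ge\psi_j$.

Consequently $(\delta^j)^\top M\delta^j\le\|\delta^j\|^2/\psi_j$, and (7) gives $\psi_j(r^\top\delta^j)^2\le\|\delta^j\|^2\,r^\top K_Ir$. Only finitely many vectors $\delta^j$ can occur, so
$$\psi_j|r^\top\delta^j|\le C\,r^\top K_Ir.$$
The vector $\bar\psi=\psi-\sum_j\psi_j\delta^j$ is one of the finitely many basic solutions, not necessarily nonnegative, of the equations defining $\mathcal P_I$. We have shown that $|r^\top\psi-r^\top\bar\psi|\le C\,r^\top K_Ir$.

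If $r^\top\bar\psi=J^*$, the left side equals $\Delta(u)$. Otherwise $|r^\top\bar\psi-J^*|$ is at least a fixed positive number. By (10), the left side is then at least $\Delta(u)$ when $x_\rho$ is large. ∎

We now prove the theorem. By (4), there is $\rho\in(0,1/2)$ with $(C_2\chi)^2\sigma_n\le(1-2\rho)\beta_n$ for large $n$. For such $n$, Lemma 3 gives
$$\chi C_2\sigma_n\|g_n\|\le(1-2\rho)\beta_nv_n.\tag{11}$$
Suppose $x_n=\sum_{k<n}\beta_kv_k$ were bounded. Then (9) and (11) would bound $r_{\theta_n}$, and Lemma 2 would bound $v_n$ away from zero. This contradicts $t_n\to\infty$. Hence $x_n\to\infty$.

Remove the errors by setting $\bar\theta_n=\theta_0+\sum_{k<n}(\beta_kv_k,\sigma_kg_k)$. Interpolate linearly so that $\bar\theta(x_n)=\bar\theta_n$, and let $\bar u(x)=r_{\bar\theta(x)}$. By (11), for large $x$ other than the points $x_n$,
$$\chi\|\bar u'(x)-r\|_\infty\le1-2\rho.\tag{12}$$
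By Assumption 2, $\|r_{\theta_n}-\bar u(x_n)\|_\infty$ is bounded. So the path $\bar u$, and the segments from $\bar u(x_n)$ to $r_{\theta_n}$, eventually lie in $\Omega$.

On $\Omega$ we have $\Delta>0$, by Lemmas 2 and 6. Along any piecewise continuously differentiable path in $\Omega$, Lemma 5 gives $\Delta'=-u'^\top K_Ir$ almost everywhere. Write $\asymp$ for equality up to positive constant factors, and let $\bar\Delta_n=\Delta(\bar u(x_n))$. Lemmas 3 and 6 have two consequences.

- We have $|(\log\Delta)'|\le C\|u'\|_\infty$. Applied to the segments, this gives $v_n\asymp\Delta(r_{\theta_n})\asymp\bar\Delta_n$.
- Along $\bar u$, (12) gives $2\rho\,r^\top K_Ir\le-\Delta'\le2\,r^\top K_Ir$. Hence $-(\log\Delta)'\asymp1$.

Integrating over $[x_n,x_{n+1}]$, we obtain
$$\log\frac{\bar\Delta_n}{\bar\Delta_{n+1}}\asymp\beta_nv_n\asymp\beta_n\bar\Delta_n.$$
Since $e^y\ge1+y$, it follows that $1/\bar\Delta_{n+1}\ge1/\bar\Delta_n+\kappa\beta_n$. Summing gives $\bar\Delta_n=O(1/t_n)$.

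If $\beta_n$ is bounded, so is $\beta_n\bar\Delta_n$. On a bounded range of $y\ge0$ we have $e^y\le1+Cy$, so $1/\bar\Delta_{n+1}\le1/\bar\Delta_n+C\beta_n$. This gives the matching lower bound. ∎

### B.6 Proof of Corollary 1

Put $w=e^{\theta_1}$. The update is $w_{n+1}=w_n\exp(\sigma_nw_nv_n)$. This is Algorithm 1 with
$$\beta_n\triangleq(w_{n+1}-w_n)/v_n\ge\sigma_nw_n^2.$$
If the increasing sequence $w_n$ were bounded, then $\sum\sigma_nv_n<\infty$. Lemma 3 would bound $\phi_n$, and Lemma 2 would bound $v_n$ away from zero. This contradicts $\sum\sigma_n=\infty$.

Thus $w_n\to\infty$. Consequently $\sigma_n/\beta_n\to0$ and $t_n/\sum_{k<n}\sigma_k\to\infty$, and Theorem 2 applies. ∎

### B.7 Proof of Theorem 3

With one state, $\langle h,h'\rangle_\pi=\Gamma\operatorname{Cov}_\pi(h,h')$, and the soft policy of $u$ is proportional to $e^u$.

**Part (i).** Let $L=6/\sqrt\epsilon$ and
$$r=(5,4,0,-4L),\qquad r-\hat r=(L,-4L,0,-4L).$$
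Let $c$ be the indicator of action 4, and let $b\in(0,\Gamma)$. Write $p_a$ for the probability of action $a$. The constraint fixes $p_4=b/\Gamma$, and
$$\log(p_1/p_3)=5w+L\phi,\qquad\log(p_2/p_3)=4w-4L\phi.$$
Projecting out $c$ removes action 4 from the covariance. With $\omega=\Gamma/(1-p_4)$, formula (3) becomes
$$v=\omega(p_1p_2+25p_1p_3+16p_2p_3),\qquad g=\omega L(5p_1p_2+5p_1p_3-16p_2p_3).$$

Suppose $p_1\le p_3\le p_2$, as holds at $\theta_0=0$. Put $W=\omega p_2p_3$. Then $0\le v\le42W$ and $g\le-6LW$. One step increases $\log(p_2/p_3)$, and it changes $\log(p_1/p_3)$ by at most
$$(210\beta_n-6L^2\sigma_n)W\le(210-216)\beta_nW<0.$$
So the ordering persists forever. Action 1 receives at most one third of the mass $1-p_4$, and $J^*-J_r(\pi_n)\ge\frac23(\Gamma-b)$ for all $n$. The case $\epsilon=1$ is the example in Section 1.

**Part (ii).** Note that $\eta_2<1$. Let $\nu$ be uniform on $[-1,1]$. For a constant $L>3$ chosen below, define
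$$(r(a),f_\phi(a))=\begin{cases}(1,\,-L\phi),&a\le0,\\(-a,\,-4\log(1+e^\phi a)),&a>0.\end{cases}$$
Assumption 1 holds and $J^*=\Gamma$.

Consider the region $0\le w\le(L-3)\phi$, and let $\phi\to\infty$. The following estimates are uniform over this region. Given $a>0$, the variable $X=e^\phi a$ has density proportional to $(1+X)^{-4}\exp(-we^{-\phi}X)$ on $(0,e^\phi)$. Since $we^{-\phi}\to0$, dominated convergence shows that this law tends to the density $3(1+X)^{-4}$, together with its first two moments. Also
$$\Pr(a\le0)\le(3+o(1))e^{w-L\phi+\phi}\le(3+o(1))e^{-2\phi}.$$

For $a>0$, we have $r=-e^{-\phi}X$ and $\partial_\phi f_\phi=-4X/(1+X)$. The limiting covariance of $X$ and $4X/(1+X)$ is positive, because both are strictly increasing in $X$. The event $a\le0$ changes $g$ by $O(Le^{-2\phi})$. Hence there are $\kappa_1,\kappa_2>0$, independent of $L$, such that
$$g\ge\kappa_1e^{-\phi},\qquad v\le\kappa_2e^{-2\phi}$$
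in the region whenever $\phi\ge\phi_0$. Here $\phi_0\ge0$ depends on $L$.

Start at $(0,\phi_0)$, and suppose that the iterates up to time $n$ lie in the region. For $k<n$ we have $e^{\phi_{k+1}}\ge e^{\phi_k}+\kappa_1\sigma_k$. Thus $e^{\phi_n}\ge\kappa_3(n+1)^{1-\eta_2}$, and
$$\frac{\beta_nv_n}{\sigma_ng_n}\le\kappa_4(n+1)^{2\eta_2-1-\eta_1}\le\kappa_4,$$
with $\kappa_3,\kappa_4$ independent of $L$ and $\phi_0$. Choose $L=\kappa_4+3$. Then iterate $n+1$ also lies in the region. By induction, all iterates do, and $\phi_n\to\infty$. Therefore $J_r(\pi_n)\le\Gamma\Pr(a\le0)\to0$.

Finally, suppose $\eta_2<(1+\eta_1)/2$. Choose an integer $k\ge3$ with $(1-\eta_2)\frac{k-2}{k+2}\ge\eta_2-\eta_1$. Take $f_\phi=\phi(r-\hat r)$, where
$$(r(a),\,r(a)-\hat r(a))=\begin{cases}(1,-1),&a\le0,\\(-a^k,-a),&a>0.\end{cases}$$
In the region $0\le w\le\phi/2$, we have $\Pr(a\le0)=O(\phi e^{-\phi/2})$. Given $a>0$, the variable $X=\phi a$ has density proportional to $\exp(-X-w\phi^{-k}X^k)$ on $(0,\phi)$. This law tends to the standard exponential law with all moments, uniformly in the region. For large $\phi$, therefore,
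$$g\ge\kappa\phi^{-k-1},\qquad v\le C\phi^{-2k}.$$

Start at $(0,\phi_0)$ with $\phi_0$ large. While the iterates stay in the region, $\phi_{n+1}^{k+2}\ge\phi_n^{k+2}+\kappa\sigma_n$. Hence $\phi_n^{k+2}\ge\kappa(n+1)^{1-\eta_2}$, and by the choice of $k$,
$$\frac{\beta_nv_n}{\sigma_ng_n}\le\frac{C(n+1)^{\eta_2-\eta_1}}{\phi_n^{k-2}\,\phi_0}\le\frac{C}{\phi_0},$$
with $C$ independent of $\phi_0$. For large $\phi_0$ this ratio is at most $1/2$, so the iterates never leave the region. Again $\phi_n\to\infty$ and $J_r(\pi_n)\le\Gamma\Pr(a\le0)\to0$, while $J^*=\Gamma$. ∎
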